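\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\LS}{\mathcal L_{\mathrm{SMP}}}
\newcommand{\LH}{\mathcal L_{\mathrm{HJB}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Err}{Err}

\title{Lean Adjoint Matching with Controlled Diffusion:\\ Global Convergence at the Sharp Factorial Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
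Adjoint matching solves a stochastic optimal control problem by repeatedly fitting a feedback control to an adjoint process computed along simulated paths. Domingo-Enrich and Han (2026) characterized the critical points of two such objectives. Their general objective needs a matrix-valued second-order adjoint and two derivatives of the control. Their \emph{lean} objective needs neither, but is limited to diffusion coefficients that depend only on time. They left convergence open. We construct lean objectives for state- and control-dependent diffusion, which use one vector-valued adjoint and no derivative of the control. For uniformly elliptic problems with a regular, nondegenerate optimum, we prove that the resulting iteration converges to the global optimum from every admissible initial control. After $k$ steps, each solved to accuracy $\eps$, the optimality gap is at most $C^k/k!+C\eps^\theta$. This holds in every dimension, with no damping, no convexity of the Hamiltonian, and no smallness of the horizon or of the control's effect on the noise. An explicit example shows that the rate $C^k/k!$ is optimal up to the value of $C$.
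\end{abstract}

\section{Introduction}

Fine-tuning a diffusion model toward a reward and sampling from an unnormalized density are both instances of stochastic optimal control (SOC). Adjoint matching \citep{DDKC25,Havens25} treats them by a simple loop. It simulates the current control, integrates an adjoint equation backward along each path, and refits the control to the result. The adjoint used in practice is \emph{lean}: it omits every term that contains a derivative of the control.

\citet{DH26} derived this method from the Hamiltonian structure of SOC. For general dynamics, their basic adjoint matching (BAM) loss has the same first variation as the control objective, so its critical points are optimal under convexity and uniqueness hypotheses. When the diffusion depends only on time, they obtain the same conclusion for a lean loss and identify its gradient flow with a method of successive approximations (MSA).

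Two questions remain. The first is whether a lean loss exists when the control acts on the noise, in which case the Hamiltonian involves the Hessian of the cost-to-go. The second, raised in their remark on trust regions, is whether the iteration converges. The deterministic MSA can diverge \citep{Li18}, and convergence proofs for stochastic versions usually modify the update with a penalty or a step size. We answer both questions.

\begin{itemize}
\item \textbf{Lean losses for general diffusion (Theorem~\ref{thm:loss}).}
Pairing the lean adjoint with the Brownian increments gives an unbiased estimate of the diffusion term of the Hamiltonian. This extends the two lean theorems of \citet{DH26} from $\sigma(t)$ to possibly degenerate $\sigma(x,u,t)$. For nondegenerate noise it also yields the full Hamilton--Jacobi--Bellman (HJB) Hamiltonian, with variance bounded uniformly over controls.

\item \textbf{Global convergence at a factorial rate (Theorem~\ref{thm:main}).}
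This is our main result. Repeated minimization of the HJB loss reduces the optimality gap to $C^k/k!$ in $k$ steps, and the iteration is stable under inexact minimization. The constants do not depend on the initial control or on the regularity of any iterate. To our knowledge, no global rate faster than geometric was previously available for an adjoint-based iteration with multidimensional controlled diffusion and no smallness condition.

\item \textbf{A matching lower bound (Theorem~\ref{thm:sharp}).}
For one smooth problem and one smooth initial control, the gap is at least $c^k/k!$ for every $k$.
\end{itemize}

\paragraph{Roadmap.}
Section~\ref{sec:background} fixes notation and recalls the existing objectives. Section~\ref{sec:loss} constructs the new losses, Section~\ref{sec:conv} states the convergence results, and Section~\ref{sec:related} compares them with earlier work. All proofs are in the appendix.

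\section{Background}\label{sec:background}

\subsection{Stochastic Optimal Control Formulation}

Let $U\subset\R^\ell$ be the action set and $B$ an $m$-dimensional Brownian motion. A \emph{feedback} is a Borel map $u:\R^d\times[0,T]\to U$. We write $b^u(x,t)=b(x,u(x,t),t)$, and likewise for $\sigma$, $f$ and $\Sigma=\sigma\sigma^\top$. The state and the cost-to-go are
\begin{equation}\label{eq:soc}
\dd X_t=b^u(X_t,t)\,\dd t+\sigma^u(X_t,t)\,\dd B_t,\qquad
J(u;x,t)=\E_{x,t}\Big[\int_t^T f^u(X_s,s)\,\dd s+g(X_T)\Big].
\end{equation}
Given an initial law $P_0$, the objective is $\mathcal J(u)=\int J(u;x,0)\,P_0(\dd x)$. The generator $L^u=b^u\cdot\nabla+\frac12\Tr(\Sigma^u\nabla^2)$ acts componentwise on vector fields. We write $D$ for the Jacobian in $x$, and $\nabla_1$ for the derivative in $x$ with all other arguments, including the action, held fixed. Matrices carry the Frobenius inner product, and $\|\cdot\|$ is the supremum norm.

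\subsection{Hamiltonians and the Maximum Principle}

The Hamiltonians of dynamic programming and of the stochastic maximum principle (SMP) are
\begin{align*}
H(x,t;v,p,M)&=f(x,v,t)+\langle b(x,v,t),p\rangle+\tfrac12\Tr\big(\Sigma(x,v,t)M\big),\\
\cH(x,t;v,p,q)&=f(x,v,t)+\langle b(x,v,t),p\rangle+\langle\sigma(x,v,t),q\rangle.
\end{align*}
The first defines the HJB equation
\begin{equation}\label{eq:hjb}
\partial_tV+\inf_{v\in U}H(x,t;v,\nabla V,\nabla^2V)=0,\qquad V(\cdot,T)=g.
\end{equation}
The second defines the adjoint backward SDE (BSDE) along the path $X$ of a feedback $\bar u$ \citep{YZ99}:
\begin{equation}\label{eq:bsde}
\dd p_t=-\nabla_1\cH\big(X_t,t;\bar u(X_t,t),p_t,q_t\big)\,\dd t+q_t\,\dd B_t,\qquad p_T=\nabla g(X_T).
\end{equation}
The MSA alternates between solving \eqref{eq:bsde} and minimizing $\cH$ over the action.

\subsection{The Existing Adjoint Matching Objectives}

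The BAM loss of \citet[Theorem~1]{DH26} is $\int_0^TH(X_t,t;u(X_t,t),a_t,A_t)\,\dd t$. Here $X$ is simulated under $\bar u=\mathrm{stopgrad}(u)$, and $a_t\in\R^d$ and $A_t\in\R^{d\times d}$ are pathwise estimates of $\nabla J(\bar u)$ and $\nabla^2J(\bar u)$. Their equations contain $D\bar u$ and $D^2\bar u$.

For $\sigma=\sigma(t)$, their Theorems~2 and~3 concern the lean loss $\int_0^T(f^u+\langle b^u,\tilde a_t\rangle)\,\dd t$, where $\dot{\tilde a}_t=-\nabla_1b^\top\tilde a_t-\nabla_1f$ and $\tilde a_T=\nabla g(X_T)$. Its critical points are critical for BAM, and its expected gradient is that of the MSA objective.

\section{Lean Adjoint Matching Losses for Controlled Diffusion}\label{sec:loss}

\paragraph{Assumptions and scope.}
We use two alternative settings. The first allows degenerate noise and the second allows rough feedbacks. All coefficients are Borel, and all bounds are uniform in $t$.

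\begin{itemize}
\item[\textbf{(S)}] $U=\R^\ell$. The functions $b,\sigma,f,g$ are $C^1$ in $(x,v)$. The derivatives of $b,\sigma$ and their values at $(x,v)=(0,0)$ are bounded. The functions $f,g$ and their derivatives grow at most polynomially, and $P_0$ has all moments. Feedbacks are $C^1$ in $x$, with $Du$ and $u(0,\cdot)$ bounded.

\item[\textbf{(E)}] $U$ is any Borel set, and $\Sigma\succeq\lambda I$ for some $\lambda>0$. The functions $b,\sigma,f$ are $C^1$ in $x$. They and their $\nabla_1$-derivatives are bounded and uniformly Lipschitz in $v$. The function $g$ has bounded continuous derivatives of orders one to three. A feedback is \emph{admissible} if $\Sigma^u$ is uniformly continuous.
\end{itemize}

Under (E), admissibility makes the SDE in \eqref{eq:soc} weakly well posed and Markov \citep[Chapter~7]{SV79}. Our convergence estimates will not depend on the modulus of continuity of $\Sigma^u$.

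Fix $\bar u$ and its path $X$. Let $F_t$, $G_{j,t}$ and $c_t$ denote $\nabla_1b$, $\nabla_1\sigma_{\cdot j}$ and $\nabla_1f$ evaluated at $(X_t,\bar u(X_t,t),t)$. Let $\Phi$ solve $\dd\Phi_t=F_t\Phi_t\,\dd t+\sum_jG_{j,t}\Phi_t\,\dd B^j_t$ with $\Phi_0=I$. The \emph{lean adjoint} is
\[
\tilde a_t=(\Phi_t^{-1})^\top\Big(\Phi_T^\top\nabla g(X_T)+\int_t^T\Phi_s^\top c_s\,\dd s\Big).
\]
We wish to integrate $\tilde a_t$ against an increment $\mu_t\,\dd t+\nu_t\,\dd B_t$, with $\mu,\nu$ adapted. Since $\tilde a_t$ depends on the future, we define this pairing through the linearized dynamics:
\begin{equation}\label{eq:pairing}
\begin{gathered}
\Lambda(\mu,\nu)=\langle\nabla g(X_T),\xi_T\rangle+\int_0^T\langle c_t,\xi_t\rangle\,\dd t,\\
\dd\xi_t=(F_t\xi_t+\mu_t)\,\dd t+\sum_j(G_{j,t}\xi_t+\nu_{\cdot j,t})\,\dd B^j_t,\qquad\xi_0=0.
\end{gathered}
\end{equation}
With all coefficients evaluated at $(X_t,t)$, our two losses are
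\begin{align}
\LS(u;\bar u)&=\int_0^Tf^u\,\dd t+\Lambda\big(b^u,\ \sigma^u\big),\\
\LH(u;\bar u)&=\int_0^Tf^u\,\dd t+\Lambda\big(b^u,\ \tfrac12\Sigma^u(\Sigma^{\bar u})^{-1}\sigma^{\bar u}\big).
\end{align}
For a path started from $(x,t)$, the initial time $0$ is replaced by $t$ in these definitions.

\begin{theorem}[Lean adjoint matching for general diffusion]\label{thm:loss}
\leavevmode
\begin{enumerate}
\item[(i)] Assume (S), and let $(p,q)$ solve \eqref{eq:bsde}. For all feedbacks $u$ and $\bar u$,
\[
\E\,\LS(u;\bar u)=\E\int_0^T\cH\big(X_t,t;u(X_t,t),p_t,q_t\big)\,\dd t.
\]
The first variation of $u\mapsto\E\,\LS(u;\bar u)$ vanishes at $u=\bar u$ if and only if the first variation of $\mathcal J$ vanishes at $\bar u$.

\item[(ii)] Assume (E), and let $\bar u$ be admissible. The field $P(x,t)=P^{\bar u}(x,t):=\E_{x,t}[\tilde a_t]$ and its Jacobian $DP$ are bounded and uniformly continuous. For every feedback $u$ and every $(x,t)$,
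\begin{equation}\label{eq:EH}
\E_{x,t}\,\LH(u;\bar u)=\E_{x,t}\int_t^TH\big(X_s,s;u(X_s,s),P(X_s,s),DP(X_s,s)\big)\,\dd s.
\end{equation}
Moreover $\E_{x,t}|\LH(u;\bar u)|^2\le C$, with $C$ independent of $u$, $\bar u$, $x$ and $t$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:loss}. By part (i), the gradient flow of $\E\,\LS$ is the continuous-time MSA, now including the term in $q$. By part (i) and \citet[Theorem~1]{DH26}, its critical points are exactly those of BAM.

\begin{remark}[Implementation]
Neither $\Phi$ nor $\xi$ has to be simulated. On a time grid, start from $\nabla g(X_T)$ and run the vector recursion
\[
\tilde a_n=\Big(I+F_n\Delta t+\sum_jG_{j,n}\Delta B^j_n\Big)^{\!\top}\tilde a_{n+1}+c_n\Delta t.
\]
Summing the increments of $\langle\tilde a_n,\xi_n\rangle$ shows that the Euler discretization of \eqref{eq:pairing} equals
\[
\sum_n\big\langle\tilde a_{n+1},\ \mu_n\Delta t+\nu_n\Delta B_n\big\rangle.
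\]
The correlation of $\tilde a_{n+1}$ with $\Delta B_n$ supplies the second-order information.
\end{remark}

\begin{remark}[The earlier lean loss as a special case]
Variation of constants gives $\Lambda(\mu,0)=\int_0^T\langle\tilde a_t,\mu_t\rangle\,\dd t$. Hence for $\sigma=\sigma(t)$ both losses agree with the lean loss of \citet{DH26}, up to terms that do not depend on $u$.
\end{remark}

\section{Global Convergence of the Adjoint Matching Iteration}\label{sec:conv}

Full minimization of $\LS$ is the classical MSA, and it can fail when the noise is controlled. Take $d=1$, $b=0$, $\sigma=v$, $f=\frac12(v-1)^2$ and $g=x^2$. A constant feedback $\bar u$ has $p_t=2X_t$ and $q_t=2\bar u$. The update is $\bar u\mapsto1-2\bar u$, which diverges unless $\bar u=1/3$. We therefore iterate with $\LH$, and assume (E) from now on.

Let $u$ be admissible and $\eps\ge0$. An admissible feedback $u^+$ is an \emph{$\eps$-step from $u$} if
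\[
\E_{x,t}\,\LH(u^+;u)\le\E_{x,t}\,\LH(w;u)+\eps\qquad\text{for all feedbacks $w$ and all $(x,t)$.}
\]
Thus $\eps$ is the excess population loss left by the fitting procedure. Nothing requires $u^+$ to be close to $u$. We make one more assumption, which concerns the optimum and not the iterates.

\begin{itemize}
\item[\textbf{(R)}] Equation \eqref{eq:hjb} has a solution $V$ with $\partial_tV$, $\partial_t\nabla V$, $\nabla V$, $\nabla^2V$ and $\nabla^3V$ bounded and continuous. Put
\[
\cA(x,v,t)=\partial_tV(x,t)+H\big(x,t;v,\nabla V(x,t),\nabla^2V(x,t)\big).
\]
There are an admissible $u^*$ and $c_0>0$ such that, for all $(x,v,t)$,
\[
\cA(x,u^*(x,t),t)=0,\qquad\cA(x,v,t)\ge c_0\min\{1,|v-u^*(x,t)|^2\}.
\]
\end{itemize}

By It\^o's formula, $V$ is then the value function and $u^*$ is optimal. We measure the optimality gap uniformly over starting points:
\[
\Err(u)=\sup_{x,t}\big(J(u;x,t)-V(x,t)\big).
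\]

\begin{theorem}[Global convergence at a factorial rate]\label{thm:main}
Assume (E) and (R). There are $C<\infty$ and $\theta\in(0,1)$, depending only on the control problem, with the following property. Let $\eps\ge0$, let $u_0$ be any admissible feedback, and let each $u_{k+1}$ be an $\eps$-step from $u_k$. Then for every $k\ge1$,
\[
\Err(u_k)+\|P^{u_k}-\nabla V\|^2\ \le\ \frac{C^k}{k!}+C\eps^\theta.
\]
The exponent $\theta$ depends only on $d$, $\lambda$, $\|b\|$ and $\|\sigma\|$.
\end{theorem}

With exact steps, accuracy $\delta$ is reached in $O(\log(1/\delta)/\log\log(1/\delta))$ iterations. Applied to a constant sequence, the theorem shows that every $\eps$-step from $u$ to itself satisfies $\Err(u)\le C\eps^\theta$. In particular, every fixed point is optimal.

\begin{theorem}[Sharpness]\label{thm:sharp}
There are a smooth problem with $d=2$ satisfying (E) and (R), a sequence of $0$-steps $(u_k)$ with smooth $u_0$, and $c>0$, such that $\Err(u_k)\ge c^k/k!$ for all $k\ge1$.
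\end{theorem}

For a standard class of problems, the hypotheses can be read off the data.

\begin{proposition}\label{prop:data}
Let $U$ be compact and convex. Let $b,\sigma,f,g$ be smooth and bounded together with their derivatives of every order, and let $\Sigma\succeq\lambda I$. Suppose that $b$ and $\Sigma$ are affine in $v$ and that $f$ is uniformly strongly convex in $v$. Then (E) and (R) hold, and there is a $0$-step from every admissible feedback.
\end{proposition}

In this class the horizon, the dependence on $x$ and the size of the control's effect on $\Sigma$ are unrestricted. The three results are proved in Appendices~\ref{app:main}, \ref{app:sharp} and~\ref{app:data}.

\paragraph{Idea of the proof.}
The next control depends on $DP^{u_k}$, and $P^{u_k}$ solves a parabolic system with leading coefficient $\Sigma^{u_k}$. Classical gradient estimates for this system depend on the continuity of $\Sigma^{u_k}$, which may worsen at every step. The monotonicity argument of policy iteration is also unavailable, because $P^{u_k}$ need not be a gradient.

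We instead average the control error over parabolic cylinders of radius $\rho$. If these averages are small after time $t+\rho^2$, then $P^{u_k}$ behaves like a $C^{1,1/2}$ function at scales above $\rho$, from time $t$ on. Below that scale, its Jacobian is nearly constant outside a set of small measure. The region of small averaged error therefore grows backward in time by $\rho^2$ per step, whatever the control does at earlier times. Once it covers $[0,T]$, we shrink $\rho$ doubly exponentially. What remains is a Volterra-type inequality, which gives the factorial.

\begin{remark}[On the definition of a step]
For $\eps=0$ it is enough to minimize the expected loss under a single initial law. Indeed, the occupation measure of $X$ is equivalent to Lebesgue measure, by the support theorem and estimates (K1) and (K3) of Appendix~\ref{app:main}.

If $U$ is compact and convex and $b,\sigma,f$ are uniformly continuous, then $\eps$-steps exist for every $\eps>0$, even when $H$ is not convex. Take a piecewise constant near-minimizer of the integrand in \eqref{eq:EH} on a fine grid, and mollify it on a much finer scale. Estimate (K1) bounds the time spent in the transition layers.
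\end{remark}

\section{Related work}\label{sec:related}

\paragraph{Adjoint matching and pathwise adjoints.}
The closest work is \citet{DH26}, which builds on \citet{DDKC25}. The duality behind Theorem~\ref{thm:loss} is the classical one from the proof of the SMP \citep[Chapter~3]{YZ99}. Estimating $q$ by multiplying an adjoint with a Brownian increment is standard for BSDEs, and is done sample by sample in \citet{ABY20}. \citet{Sun26} relates sample-wise adjoints to adjoint matching. Backpropagation with the policy input detached appears in \citet{YLA25}, and \citet{JHKL26} identify its limits with the open-loop SMP adjoints. \citet{DC26} regress on pathwise derivatives in problems with jumps. Theorem~\ref{thm:loss}(i) should be read as the adjoint matching form of these ideas. The loss $\LH$ and its convergence theory are the main new contributions.

\paragraph{Successive approximations and policy gradients.}
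\citet{KSS21} and \citet{SS22} stabilize the MSA with a penalty, and obtain global optimality under convexity. \citet{JL26} use a second-order adjoint and an adaptive step size, and prove that the SMP residual tends to zero. \citet{RSZ22} prove linear convergence of a feedback gradient method under conditions such as a short horizon or a weak control. \citet{ZL23} prove global convergence of a policy gradient flow for Hamiltonians that are strongly convex in the action, with an exponential rate under a further assumption.

\paragraph{Policy iteration.}
Howard's algorithm uses the true derivatives of the cost-to-go, so it corresponds to full minimization of BAM rather than of a lean loss. For drift control, exponential and super-exponential rates are due to \citet{KSS20} and \citet{MWZ24}. The latter also treat entropy-regularized diffusion control in one dimension. For controlled diffusion without smallness, convergence was proved recently by \citet{Miao26} and in the preprint \citet{PI26}, and \citet{WZ26} obtain algebraic rates on an infinite horizon. These results do not assume (R), and Theorem~\ref{thm:main} does not contain them.

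\paragraph{Regularity theory.}
Our proof adapts several known techniques. Comparing the adjoint with a smooth field along the current path is the uniqueness argument of \citet{MPY94}, and exponential weights in time are standard for BSDEs \citep{EPQ97}. The improvement of regularity from one scale to the next follows \citet{Caf89} and \citet{Wang92}. Stopping it at a positive scale is familiar from homogenization \citep{AL87}. Bounding derivatives in measure through lower bounds on Green's functions is the method of \citet{Lin86}.

\section{Conclusion}

Control-dependent noise does not force adjoint matching to use a second-order adjoint or derivatives of the control. With the HJB form of the lean loss, the undamped iteration converges globally, and its worst-case gap after $k$ steps is $1/k!$ up to exponential factors. The convergence theorem requires uniform ellipticity and condition (R), which excludes bang-bang optima. It concerns population losses, and its constants are not dimension-free. Removing these restrictions and testing the loss numerically are left open.

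\appendix

\section{Proof of Theorem~\ref{thm:loss}: Lean Adjoint Matching for General Diffusion}\label{app:loss}

\paragraph{Step 1: duality.}
Let $(p,q)$ be a square-integrable solution of \eqref{eq:bsde}. Its driver is $c_t+F_t^\top p_t+\sum_jG_{j,t}^\top q_{\cdot j,t}$. In It\^o's formula for $\langle p_t,\xi_t\rangle$ the terms in $F$ and $G_j$ cancel, and the remaining drift is $\langle p_t,\mu_t\rangle+\langle q_t,\nu_t\rangle-\langle c_t,\xi_t\rangle$. For square-integrable $\mu,\nu$, the local martingale part is a martingale by the Burkholder--Davis--Gundy inequality. Hence
\begin{equation}\label{eq:duality}
\E\,\Lambda(\mu,\nu)=\E\int_0^T\big(\langle p_t,\mu_t\rangle+\langle q_t,\nu_t\rangle\big)\,\dd t.
\end{equation}
The same computation shows that $\Phi_t^\top p_t+\int_0^t\Phi_s^\top c_s\,\dd s$ is a martingale, so $p_t=\E[\tilde a_t\mid\mathcal F_t]$. Taking $(\mu,\nu)=(b^u,\sigma^u)$ in \eqref{eq:duality} proves the identity in (i).

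\paragraph{Step 2: critical points.}
Assume (S). Write $\cH_x(p,q)$ and $\cH_v(p,q)$ for the partial gradients of $\cH$ at $(X_t,t;\bar u(X_t,t),p,q)$. By Step~1, the first variation of $\E\,\LS$ in a direction $w$ is
\[
\E\int_0^T\langle\cH_v(p_t,q_t),w(X_t,t)\rangle\,\dd t.
\]
The derivative of the state with respect to $\delta$ under the feedback $\bar u+\delta w$, at $\delta=0$, solves the linear SDE in \eqref{eq:pairing} with forcing $(\nabla_vb\,w,\nabla_v\sigma\,w)$ and with total derivatives in place of $F$ and $G_j$. Apply \eqref{eq:duality} with the total derivatives of $b^{\bar u},\sigma^{\bar u},f^{\bar u}$. The first variation of $\mathcal J$ is then $\E\int_0^T\langle\cH_v(\hat p_t,\hat q_t),w(X_t,t)\rangle\,\dd t$, where
\begin{equation}\label{eq:closed}
\dd\hat p_t=-\big[\cH_x(\hat p_t,\hat q_t)+D\bar u(X_t,t)^\top\cH_v(\hat p_t,\hat q_t)\big]\dd t+\hat q_t\,\dd B_t,\qquad\hat p_T=\nabla g(X_T).
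\end{equation}

Both \eqref{eq:bsde} and \eqref{eq:closed} are Markovian BSDEs with Lipschitz forward coefficients, drivers that are Lipschitz in the unknowns, and data of polynomial growth. Such equations have unique solutions, and both components are Borel functions of $(X_t,t)$ \citep[Theorems~2.1 and~4.1]{EPQ97}. Testing with smooth compactly supported $w$, we see that each first variation vanishes if and only if the corresponding process $\cH_v$ vanishes almost everywhere.

If $\cH_v(p,q)=0$, then $(p,q)$ solves \eqref{eq:closed}. If $\cH_v(\hat p,\hat q)=0$, then $(\hat p,\hat q)$ solves \eqref{eq:bsde}. In either case the two pairs coincide by uniqueness. This proves (i).

\paragraph{Step 3: the adjoint field.}
Assume (E), and consider the linear system
\begin{equation}\label{eq:P}
(\partial_t+L^{\bar u})P+\nabla_1\cH\big(x,t;\bar u,P,DP\,\sigma^{\bar u}\big)=0,\qquad P(\cdot,T)=\nabla g.
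\end{equation}
For the unknown $P-\nabla g$, it has zero terminal value, a bounded source, a scalar principal part, and bounded coupling of orders zero and one.

We use the scalar theory for uniformly continuous leading coefficients \citep[Chapter~5]{Kr08}. For large $\omega$, the equation $(\partial_t+L^{\bar u}-\omega)z=h$, $z(\cdot,T)=0$, is uniquely solvable in $W^{1,2}_{d+3}(\R^d\times(0,T))$. The $L^{d+3}$ norms of $\omega z$, $\sqrt\omega\,Dz$, $D^2z$ and $\partial_tz$ are at most $C_{\bar u}\|h\|_{L^{d+3}}$. After multiplying the unknown by $\exp(\omega t)$, the coupling is therefore a contraction, and the system is uniquely solvable for sources in $L^{d+3}$.

For a bounded source, multiply the unknown by $\exp(-\sqrt{1+|x-x_0|^2})$. This changes only the lower-order coefficients, by amounts bounded uniformly in $x_0$. Any two of these weights are comparable, so the solution does not depend on $x_0$. We obtain a solution of \eqref{eq:P} that is bounded in $W^{1,2}_{d+3}(B_1(x_0)\times(0,T))$ uniformly in $x_0$. By Sobolev embedding, $P$ and $DP$ are bounded and uniformly continuous.

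\paragraph{Step 4: the HJB loss.}
By the It\^o--Krylov formula \citep[Section~2.10]{Kr80}, the pair $p_s=P(X_s,s)$, $q_s=(DP\,\sigma^{\bar u})(X_s,s)$ solves \eqref{eq:bsde}. Step~1 gives $P(x,t)=\E_{x,t}[\tilde a_t]$. In particular, \eqref{eq:P} has only one solution of this regularity. Since
\[
\big\langle DP\,\sigma^{\bar u},\ \Sigma^u(\Sigma^{\bar u})^{-1}\sigma^{\bar u}\big\rangle=\Tr\big(DP^\top\Sigma^u(\Sigma^{\bar u})^{-1}\Sigma^{\bar u}\big)=\Tr(\Sigma^uDP),
\]
identity \eqref{eq:duality} gives \eqref{eq:EH}. Finally, all coefficients and forcing terms in \eqref{eq:pairing} are bounded by the constants in (E). Gr\"onwall's inequality bounds $\sup_s\E|\xi_s|^2$, and hence the second moment of $\LH$, uniformly in $u$ and $\bar u$. \qed

\section{Proof of Theorem~\ref{thm:main}: Global Convergence}\label{app:main}

Constants $C$ and $K$ depend only on the control problem. We write $b^*=b^{u^*}$, $\Sigma^*=\Sigma^{u^*}$ and $Q_r(x,t)=B_r(x)\times[t,t+r^2)$. Expectations refer to the diffusion of the current feedback $u$. We abbreviate $\E_{x,t}\int h(X_s,s)\,\dd s$ to $\E_{x,t}\int h$, and write $\cT_{t,s}w(x)=\E_{x,t}\,w(X_s)$.

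\paragraph{Three classical estimates.}
There are $C$, $N_0\ge1$ and $\alpha\in(0,1)$, depending only on $d,\lambda,\|b\|,\|\sigma\|$, such that the following hold for $0<r\le1$.
\begin{itemize}
\item[(K1)] For Borel $h\ge0$,
\[
\E_{x,t}\int_t^{t+r^2}h\le Cr^2\sup_y\Big(\fint_{Q_r(y,t)}h^{d+1}\Big)^{1/(d+1)}.
\]
\item[(K2)] For bounded Borel $w$,
\[
|\cT_{t,t+r^2}w(x)-\cT_{t,t+r^2}w(y)|\le C\|w\|\,(|x-y|/r)^\alpha.
\]
\item[(K3)] If a Borel set $G$ fills a fraction at least $q$ of $Q_r(x,t+r^2)$, then
\[
\E_{x,t}\int_t^{t+2r^2}1_G\ge C^{-1}q^{N_0}r^2.
\]
\end{itemize}
Estimate (K1) is Krylov's inequality \citep[Section~2.2]{Kr80}, rescaled and summed over successive exits from balls of radius $r$. The expected number of such exits in time $r^2$ is bounded. Estimate (K2) is the H\"older estimate of \citet{KS80}, and (K3) is the associated lower bound on occupation times; see \citet[Section~3]{Kr21}. None of the constants involves a modulus of continuity.

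\paragraph{The error function.}
For admissible $u$, define
\[
e=e^u=\Big(\frac{\cA(x,u(x,t),t)}{1+\|\cA\|}\Big)^{1/2}\in[0,1],\qquad W=P^u-\nabla V.
\]
By (R), $\min\{1,|u-u^*|\}\le Ce$. The $C^1$ function $y\mapsto\cA(y,u^*(x,t),t)$ is nonnegative and vanishes at $x$, so $\nabla_1\cA(x,u^*(x,t),t)=0$. As $b$, $\Sigma$ and $\nabla_1\cA$ are bounded and Lipschitz in $v$,
\begin{equation}\label{eq:coef}
|b^u-b^*|+|\Sigma^u-\Sigma^*|+|\nabla_1\cA(x,u(x,t),t)|\le Ke.
\end{equation}
Substituting $\nabla V$ for $P$ in the left side of \eqref{eq:P}, with $\bar u=u$, gives exactly $\nabla_1\cA(x,u(x,t),t)$. Subtracting, and enlarging $K$,
\begin{equation}\label{eq:W}
|(\partial_t+L^u)W|\le K\big(|W|+|DW|+e\big)\quad\text{a.e.},\qquad W(\cdot,T)=0.
\end{equation}
For $t>T$, set $W=0$, $e=0$, $b^u=0$ and $\Sigma^u=\Sigma^*=\Sigma^*(\cdot,T)$. Then \eqref{eq:W} and $|\Sigma^u-\Sigma^*|\le Ke$ hold for all $t\ge0$.

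For $0<\rho\le1$ and $\beta,t\ge0$, put
\[
\|e\|_{\rho,\beta,t}=\sup_{x\in\R^d,\ s\ge t}\exp(-\beta(T-s))\Big(\fint_{Q_\rho(x,s)}e^{2d+2}\Big)^{1/(2d+2)}.
\]
This quantity is at most $1$, is nonincreasing in $t$, and vanishes for $t\ge T$. It\^o's formula gives $J(u;x,t)-V(x,t)=(1+\|\cA\|)\,\E_{x,t}\int_t^Te^2$. Applying (K1) to $e^2$ on consecutive intervals of length $\rho^2$, we obtain
\begin{equation}\label{eq:err}
\Err(u)\le C\|e\|_{\rho,0,0}^2\le C\exp(2\beta T)\,\|e\|_{\rho,\beta,0}^2.
\end{equation}
By \eqref{eq:W}, Lemma~\ref{lem:energy} below and the Cauchy--Schwarz inequality, $\|W\|^2\le C\Err(u)$. It therefore suffices to bound $\Err(u_k)$. The key estimate is the following.

\begin{lemma}[One step]\label{lem:step}
There are $\eta_0,\vartheta\in(0,\frac12)$ and $N,\beta_0,C_*\ge1$, with $\vartheta$ depending only on $d$ and $N_0$, such that the following holds. Let $u^+$ be an $\eps$-step from $u$, and write $e=e^u$ and $e^+=e^{u^+}$. Suppose that $t\ge0$, $\rho>0$ and
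\[
\beta\ge\beta_0,\qquad N\rho\le\beta^{-1/2},\qquad\eps\le\rho^3,\qquad\|e\|_{\rho,0,t+\rho^2}\le\eta_0.
\]
Then for every $\rho'\in[\rho^{1+\vartheta},\rho]$,
\[
\|e^+\|_{\rho',\beta,t}\le C_*\beta^{-1/2}\|e\|_{\rho,\beta,t+\rho^2}+C_*\rho^\vartheta.
\]
\end{lemma}

We first deduce the theorem. Write $e_k=e^{u_k}$.

\paragraph{Step 1: the region of small error reaches time zero.}
Fix $\beta_1\ge\beta_0$ with $C_*\beta_1^{-1/2}\le\frac12$, and put $\bar m=\eta_0\exp(-\beta_1T)$. Fix $\rho_0\in(0,1)$ with $N\rho_0\le\beta_1^{-1/2}$ and $C_*\rho_0^\vartheta\le\bar m/2$. For $\eps^{1/3}\le\rho\le\rho_0$ and $\rho'\in[\rho^{1+\vartheta},\rho]$, Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:inv}
\|e_k\|_{\rho,\beta_1,t+\rho^2}\le\bar m\quad\Longrightarrow\quad\|e_{k+1}\|_{\rho',\beta_1,t}\le\bar m.
\end{equation}
Assume for now that $\eps\le\rho_0^3$. Since $\|e_0\|_{\rho_0,\beta_1,T}=0$, induction yields $\|e_k\|_{\rho_0,\beta_1,t_k}\le\bar m$ for $t_k=\max\{0,T-k\rho_0^2\}$. With $k_0=\lceil T/\rho_0^2\rceil$ we thus have $\|e_{k_0}\|_{\rho_0,\beta_1,0}\le\bar m$, whatever $u_0$ is.

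\paragraph{Step 2: shrinking the scale.}
Let $\rho_j=\max\{\rho_0^{(1+\vartheta)^j},\eps^{1/3}\}$, so that $\rho_j^{1+\vartheta}\le\rho_{j+1}\le\rho_j$. By \eqref{eq:inv} and induction, $\|e_{k_0+j}\|_{\rho_j,\beta_1,0}\le\bar m$. Consequently
\begin{equation}\label{eq:small}
\|e_{k_0+j}\|_{\rho_j,0,0}\le\eta_0\qquad\text{for all }j\ge0.
\end{equation}

\paragraph{Step 3: optimizing the weight.}
Put $\theta=\vartheta/3$ and $c_1=2T/\theta$. Let $n\ge n_0$ be an integer with $\eps\le\exp(-c_1n)$, and put $\delta_n=C_*n^{-1/2}$ and $j_1=\lceil\sqrt n\,\rceil$. The numbers $\rho_0^{(1+\vartheta)^j}$ decay doubly exponentially. So if the constant $n_0$ is large enough, then $n\ge\beta_1$, $\eps\le\rho_0^3$, and
\[
N\rho_j\le n^{-1/2},\qquad\rho_j^\vartheta\le\delta_n^n+\eps^\theta\qquad\text{for all }j\ge j_1.
\]
By \eqref{eq:small}, Lemma~\ref{lem:step} applies with $\beta=n$ for these $j$. The numbers $m_j=\|e_{k_0+j}\|_{\rho_j,n,0}$ therefore satisfy $m_{j+1}\le\delta_nm_j+C_*(\delta_n^n+\eps^\theta)$. Since $m_{j_1}\le1$, $\delta_n\le\frac12$ and $n^{j_1/2}\le C^n$,
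\[
m_n\le\delta_n^{\,n-j_1}+2C_*(\delta_n^n+\eps^\theta)\le C^nn^{-n/2}+C\eps^\theta.
\]
The choice of $c_1$ gives $\exp(2nT)\eps^\theta\le1$. Hence \eqref{eq:err} yields
\begin{equation}\label{eq:window}
\Err(u_{k_0+n})\le C^nn^{-n}+C\eps^\theta.
\end{equation}

\paragraph{Step 4: conclusion.}
Given $k$ and $\eps$, let $n=\min\{k-k_0,\lfloor c_1^{-1}\log(1/\eps)\rfloor\}$, where the second entry is infinite if $\eps=0$. If $n<n_0$, then either $k$ is bounded above or $\eps$ is bounded below by a constant. The theorem then follows from $\Err\le T\|\cA\|$.

Otherwise apply \eqref{eq:window} to the last $k_0+n$ steps, which is allowed because the initial feedback was arbitrary. If $n=k-k_0$, then $C^nn^{-n}\le C^nk^{k_0}/k!\le(C')^k/k!$. If not, then $\exp(-c_1(n+1))<\eps\le1$, and $C^nn^{-n}\le C'\exp(-c_1(n+1))\le C'\eps^\theta$. \qed

\medskip
The proof of Lemma~\ref{lem:step} uses three further lemmas. In each of them $u$ is an arbitrary admissible feedback.

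\begin{lemma}[Energy estimate]\label{lem:energy}
Let $0\le t_0<t_1\le t_0+T+2$. On $\R^d\times[t_0,t_1]$, let $Z\in W^{1,2}_{d+3,\mathrm{loc}}$ be a continuous vector field with $Z$ and $DZ$ bounded. Suppose that $|(\partial_t+L^u)Z|\le K(|Z|+|DZ|)+h$ a.e., with $h\ge0$. Then, with suprema over $\R^d\times[t_0,t_1]$,
\[
\|Z\|+\sup_{y,s}\Big(\E_{y,s}\int_s^{t_1}|DZ|^2\Big)^{1/2}\le C\Big(\|Z(\cdot,t_1)\|+\sup_{y,s}\E_{y,s}\int_s^{t_1}h\Big).
\]
\end{lemma}

\begin{lemma}[From path averages to Lebesgue averages]\label{lem:avg}
Let $\theta_0=1/(1+N_0)$, let $0<\rho\le1$, and let $0\le h\le1$ be Borel. If $\E_{y,t}\int_t^{t+\rho^2}h\le a\rho^2$ for all $y$, then $\fint_{Q_\rho(x,t)}h\le Ca^{\theta_0}$ for all $x$.
\end{lemma}

For a bounded Borel function $w$ on $\R^d$, let
\[
\omega(w,r)=\sup_{x,\ |y|\le r}|w(x+y)+w(x-y)-2w(x)|.
\]
Let $w^{[r]}$ be the mollification of $w$ at scale $r$ by a fixed smooth even probability density supported in the unit ball. Then
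\begin{equation}\label{eq:moll}
\begin{gathered}
\|w-w^{[r]}\|+r^2\|D^2w^{[r]}\|\le C\omega(w,r),\\
r\|Dw^{[r]}\|\le C\|w\|,\qquad r\|Dw^{[r]}-Dw^{[2r]}\|\le C\omega(w,2r).
\end{gathered}
\end{equation}
The first bound holds because the kernel and its Hessian are even, and the Hessian has integral zero. The last follows from the first and the interpolation inequality $r\|D\phi\|\le C(\|\phi\|+r^2\|D^2\phi\|)$.

\begin{lemma}[Smoothing across one scale]\label{lem:smooth}
There is a constant $C_0$ such that for each $\kappa\in(0,1)$ there is $\eta\in(0,\frac12)$ with the following property. If $0<r\le\eta$ and $\sup_y\E_{y,s}\int_s^{s+r^2}e\le\eta r^2$, then every bounded Borel $w:\R^d\to\R^d$ satisfies
\[
\omega\big(\cT_{s,s+2r^2}w,\ \kappa r\big)\le C_0\kappa^2\omega(w,r)+C_0r^2\|Dw^{[r]}\|.
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:step}}

The hypotheses remain true when $t$ increases, and the claimed bound is nonincreasing in $t$. It thus suffices to take $t\le T$ and to estimate $e^+$ on cylinders $Q_{\rho'}(x,t)$. Put $R=\beta^{-1/2}$ and
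\begin{gather*}
\bar e=\|e\|_{\rho,0,t+\rho^2},\qquad\hat e=\exp(\beta(T-t))\,\|e\|_{\rho,\beta,t+\rho^2}\ \ge\ \bar e,\\
M=\sup_{s\ge t}\|W(\cdot,s)\|,\qquad\Omega(r)=\sup_{s\ge t}\omega(W(\cdot,s),r),\qquad\Gamma(r)=\sup_{s\ge t}\big\|D\big(W(\cdot,s)^{[r]}\big)\big\|.
\end{gather*}

\paragraph{Step 1: the size of the source and of $W$.}
Let $s\ge t$, and cut $[s,\infty)$ into intervals of length $\rho^2$. On the first we use $e\le1$. The others start no earlier than $t+\rho^2$, and on them we use (K1). This gives, for $r\ge\rho$,
\begin{equation}\label{eq:source}
\E_{y,s}\int_s^{s+2r^2}e\le\rho^2+C_1r^2\bar e.
\end{equation}
It also gives $\E_{y,s}\int_s^\infty e\le\rho^2+C\hat e\sum_{j\ge1}\rho^2\exp(-\beta j\rho^2)\le\rho^2+C\hat e/\beta$. By \eqref{eq:W} and Lemma~\ref{lem:energy},
\begin{equation}\label{eq:M}
M\le C(\rho^2+R^2\hat e),\qquad\text{and also}\quad M\le C.
\end{equation}

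Fix $\kappa\in(0,1)$ with $C_0\kappa^{1/2}\le\frac14$, and let $\eta$ be given by Lemma~\ref{lem:smooth}. Fix $\eta_0$ and $N$ with $C_1\eta_0+N^{-2}\le\eta$, and require $\beta_0^{-1/2}\le\eta$. By \eqref{eq:source}, Lemma~\ref{lem:smooth} applies for all $s\ge t$ and all $r\in[N\rho,R]$.

\paragraph{Step 2: passing from scale $r$ to scale $\kappa r$.}
Take such $s$ and $r$. Put $w=W(\cdot,s+2r^2)$ and $Z=W-w^{[r]}$ on $\R^d\times[s,s+2r^2]$. By \eqref{eq:W} and \eqref{eq:moll}, we have $\|Z(\cdot,s+2r^2)\|\le C\Omega(r)$ and
\begin{equation}\label{eq:Z}
|(\partial_t+L^u)Z|\le K|DZ|+C\big(r^{-2}\Omega(r)+\Gamma(r)+M+e\big).
\end{equation}
Write $I(r)=r^2(\Gamma(r)+M+\bar e)+\rho^2$. Lemma~\ref{lem:energy}, \eqref{eq:source} and the Cauchy--Schwarz inequality give
\[
\E_{y,s}\int_s^{s+2r^2}|DZ|\le Cr\big(\Omega(r)+I(r)\big).
\]
Now apply the It\^o--Krylov formula to $W$, and use \eqref{eq:W} with $|DW|\le|DZ|+\Gamma(r)$. We get
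\[
\|W(\cdot,s)-\cT_{s,s+2r^2}w\|\le C\big(r\Omega(r)+I(r)\big).
\]
Combining this with Lemma~\ref{lem:smooth} and taking the supremum over $s\ge t$,
\begin{equation}\label{eq:decay}
\Omega(\kappa r)\le(C_0\kappa^2+Cr)\,\Omega(r)+CI(r),\qquad N\rho\le r\le R.
\end{equation}

\paragraph{Step 3: regularity at all scales above $N\rho$.}
Let $S=\sup_{N\rho\le r\le R}r^{-3/2}\Omega(r)$, which is finite because $\Omega\le4M$. Given $r\in[N\rho,R]$, choose $j\ge0$ with $2^jr\in(R/2,R]$. By \eqref{eq:moll},
\begin{equation}\label{eq:Gamma}
\Gamma(r)\le\frac{CM}{R}+C\sum_{i=1}^j\frac{\Omega(2^ir)}{2^ir}\le C\Big(\frac MR+R^{1/2}S\Big).
\end{equation}
To bound $S$, use $\Omega\le4M$ at radii larger than $\kappa R$. Every other radius in $[N\rho,R]$ has the form $\kappa r$ with $r\in[N\rho,R]$, and there we use \eqref{eq:decay} and \eqref{eq:Gamma}. Since $\kappa$ is fixed and $C_0\kappa^{1/2}\le\frac14$,
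\[
S\le\big(\tfrac14+C_2R\big)S+C\big(R^{-3/2}M+R^{1/2}\bar e+\rho^{1/2}\big).
\]
Fix $\beta_0$ so large that also $C_2\beta_0^{-1/2}\le\frac14$. Absorbing the first term and returning to \eqref{eq:Gamma},
\begin{equation}\label{eq:S}
S\le C\big(R^{-3/2}M+R^{1/2}\bar e+\rho^{1/2}\big),\qquad\Gamma(N\rho)\le C\big(M/R+R\bar e+\rho^{1/2}\big).
\end{equation}
Together with \eqref{eq:M}, $\bar e\le\hat e$ and $\rho\le R\le1$, this gives
\begin{equation}\label{eq:slope}
M+\Gamma(N\rho)\le C\big(R\hat e+\rho^{1/2}\big).
\end{equation}
The hypotheses of the lemma also hold with $\beta_0$ in place of $\beta$, and $\Omega$ and $\Gamma$ do not depend on $\beta$. Using \eqref{eq:S} with $R=\beta_0^{-1/2}$ and $M,\bar e\le C$, we obtain
\begin{equation}\label{eq:flat}
\Omega(N\rho)\le C\rho^{3/2},\qquad\Gamma(N\rho)\le C.
\end{equation}

\paragraph{Step 4: the Jacobian below scale $\rho$.}
On $\R^d\times[t,t+\rho^2]$, redefine $Z=W-W(\cdot,t+\rho^2)^{[N\rho]}$. Inequality \eqref{eq:Z} holds for this $Z$ with $r=N\rho$. By \eqref{eq:flat}, its right side is at most $K|DZ|+C\rho^{-1/2}$, and $\|Z(\cdot,t+\rho^2)\|\le C\rho^{3/2}$. Lemma~\ref{lem:energy} gives
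\begin{equation}\label{eq:fine}
\sup_y\E_{y,t}\int_t^{t+\rho^2}|DZ|^2\le C\rho^3.
\end{equation}

\paragraph{Step 5: the new control.}
Define, with value zero after time $T$,
\[
\gamma=\max\big\{0,\ H(\cdot\,;u^+,P^u,DP^u)-H(\cdot\,;u^*,P^u,DP^u)\big\}.
\]
In the definition of an $\eps$-step, take the competitor that equals $u^*$ on $\{\gamma>0\}$ and $u^+$ elsewhere. By \eqref{eq:EH}, $\E_{y,t}\int_t^T\gamma\le\eps\le\rho^3$ for every $y$.

The difference of Hamiltonians in the definition of $\gamma$ equals
\[
(1+\|\cA\|)(e^+)^2+\langle b^{u^+}-b^*,W\rangle+\tfrac12\Tr\big((\Sigma^{u^+}-\Sigma^*)DW\big).
\]
By \eqref{eq:coef} for $u^+$, we get $(e^+)^2\le\gamma+Ce^+(|W|+|DW|)$. Hence $e^+\le C(|W|+|DW|+\sqrt\gamma)$.

Put $h=\min\{1,|DZ|^2+\gamma\}$. Since $e^+\le1$ and $|DW|\le\Gamma(N\rho)+|DZ|$, estimate \eqref{eq:slope} gives
\[
e^+\le C\big(R\hat e+\rho^{1/2}+\sqrt h\big)\qquad\text{on }\R^d\times[t,t+\rho^2].
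\]
By \eqref{eq:fine} and the bound on $\gamma$, Lemma~\ref{lem:avg} applies with $a=C\rho$. Thus $\fint_{Q_\rho(x,t)}h\le C\rho^{\theta_0}$. Set $\vartheta=\theta_0/(4d+4)$. Because $h^{d+1}\le h$ and $Q_{\rho'}(x,t)\subset Q_\rho(x,t)$,
\[
\Big(\fint_{Q_{\rho'}(x,t)}(\sqrt h)^{2d+2}\Big)^{\frac1{2d+2}}\le C\Big(\frac\rho{\rho'}\Big)^{\frac{d+2}{2d+2}}\rho^{2\vartheta}\le C\rho^\vartheta.
\]
So the $L^{2d+2}$ average of $e^+$ over $Q_{\rho'}(x,t)$ is at most $C(R\hat e+\rho^\vartheta)$. Multiplying by $\exp(-\beta(T-t))\le1$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:energy}}

Let $c=2K+2K^2/\lambda$. By the It\^o--Krylov formula, the drift of $\exp(c(s-t_0))|Z(X_s,s)|^2$ is $\exp(c(s-t_0))$ times
\[
c|Z|^2+2\langle Z,(\partial_t+L^u)Z\rangle+|DZ\,\sigma^u|^2\ \ge\ \tfrac\lambda2|DZ|^2-2|Z|h.
\]
Here we used ellipticity and Young's inequality. Lebesgue null sets do not matter, by (K1). The martingale part has a bounded integrand, so
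\[
|Z(y,s)|^2+\frac\lambda2\,\E_{y,s}\int_s^{t_1}|DZ|^2\le C\Big(\|Z(\cdot,t_1)\|^2+\|Z\|\,\E_{y,s}\int_s^{t_1}h\Big).
\]
Take suprema and absorb the finite quantity $\|Z\|$ by Young's inequality. \qed

\subsection{Proof of Lemma~\ref{lem:avg}}

For $j\ge1$, let $r_j^2=2^{-j}\rho^2$. The intervals $I_j=[t+r_j^2,t+2r_j^2)$ partition $(t,t+\rho^2)$. Suppose that $h$ has average $q$ on $B_{r_j}(y)\times I_j$. Then $\{h\ge q/2\}$ fills a fraction at least $q/2$ of this cylinder, and (K3) gives $a\rho^2\ge C^{-1}(q/2)^{1+N_0}r_j^2$. Hence $q\le C(2^ja)^{\theta_0}$.

Cover $B_\rho(x)$ by $C(\rho/r_j)^d$ balls of radius $r_j$. The same bound then holds for the average of $h$ on $B_\rho(x)\times I_j$. Since $\theta_0<1$,
\[
\fint_{Q_\rho(x,t)}h\le C\sum_{j\ge1}2^{-j}(2^ja)^{\theta_0}\le Ca^{\theta_0}.
\]
This is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

Put $s_1=s+r^2$, $s_2=s+2r^2$ and $\Delta=\omega(w,r)+r^2\|Dw^{[r]}\|$. The constants $C$ in this proof do not depend on $\kappa$, $\eta$, or the number $\delta\in(0,1)$ chosen at the end.

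\paragraph{Step 1: H\"older continuity at time $s_1$.}
By It\^o's formula,
\[
\chi:=\cT_{s_1,s_2}w-w^{[r]}=\cT_{s_1,s_2}(w-w^{[r]})+\int_{s_1}^{s_2}\cT_{s_1,\tau}\big[(L^uw^{[r]})(\cdot,\tau)\big]\,\dd\tau.
\]
By \eqref{eq:moll}, $\|w-w^{[r]}\|+r^2\|L^uw^{[r]}\|\le C\Delta$, so $\|\chi\|\le C\Delta$. Apply (K2) to each term, noting that $(\tau-s_1)^{-\alpha/2}$ is integrable. This gives $|\chi(x)-\chi(y)|\le C\Delta(|x-y|/r)^\alpha$. Therefore $\phi=w^{[r]}+\chi^{[\delta r]}$ satisfies
\[
\|\cT_{s_1,s_2}w-\phi\|\le C\delta^\alpha\Delta,\qquad\|D^2\phi\|\le\frac{C\Delta}{\delta^2r^2},\qquad\|D\phi\|\le\|Dw^{[r]}\|+\frac{C\Delta}{\delta r}.
\]

\paragraph{Step 2: comparison with a Gaussian on $[s,s_1]$.}
Fix $x$ and put $\Sigma_0=\Sigma^*(x,s)$. Let $\Psi(\cdot,\tau)$ be the convolution of $\phi$ with $\mathcal N(0,(s_1-\tau)\Sigma_0)$. Its spatial derivatives obey the same bounds as those of $\phi$. At $\tau=s$ we may differentiate the Gaussian kernel in the term containing $\chi$, which gives the better bound
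\[
\|D^2\Psi(\cdot,s)\|\le\|D^2w^{[r]}\|+Cr^{-2}\|\chi\|\le Cr^{-2}\Delta.
\]
By It\^o's formula, componentwise,
\[
\cT_{s,s_1}\phi(y)-\Psi(y,s)=\E_{y,s}\int_s^{s_1}\Big(\tfrac12\Tr\big((\Sigma^u-\Sigma_0)\nabla^2\Psi\big)+b^u\cdot\nabla\Psi\Big).
\]
Let $|y-x|\le r$. Then $\E_{y,s}|X_\tau-x|\le Cr$ for $\tau\in[s,s_1]$. Since $\Sigma^*$ is bounded and uniformly continuous, $\E_{y,s}|\Sigma^*(X_\tau,\tau)-\Sigma_0|\le\varpi(r)$. Here $\varpi$ is nondecreasing, tends to zero at $0$, and depends only on the problem. Using $|\Sigma^u-\Sigma^*|\le Ke$, the hypothesis and $r\le\eta$, we obtain
\[
|\cT_{s,s_1}\phi(y)-\Psi(y,s)|\le C\delta^{-2}\big(\eta+\varpi(\eta)\big)\Delta+Cr^2\|Dw^{[r]}\|.
\]

\paragraph{Step 3: conclusion.}
We have $\cT_{s,s_2}w=\cT_{s,s_1}\cT_{s_1,s_2}w$. By Steps~1 and~2, any second difference of this function at $x$, with increment of length at most $\kappa r$, is bounded by
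\[
C\big(\kappa^2+\delta^\alpha+\delta^{-2}(\eta+\varpi(\eta))\big)\Delta+Cr^2\|Dw^{[r]}\|.
\]
Choose $\delta=\kappa^{2/\alpha}$, and then $\eta$ with $\delta^{-2}(\eta+\varpi(\eta))\le\kappa^2$. As $x$ was arbitrary, the lemma follows. \qed

\section{Proof of Theorem~\ref{thm:sharp}: Sharpness}\label{app:sharp}

\paragraph{Step 1: the problem.}
Let $\psi:\R\to(-1,1)$ be smooth and strictly increasing, with bounded derivatives of every order and $\psi(z)=z$ for $|z|\le\frac12$. Take $T=1$, $U=\R$, $b=0$, $g=0$, and
\[
\Sigma(x,v)=\begin{pmatrix}2&\psi(v-x_2)\\ \psi(v-x_2)&2\end{pmatrix},\qquad\sigma=\Sigma^{1/2},\qquad f(x,v)=\tfrac12\psi(v-x_2)^2.
\]
Condition (E) holds with $\lambda=1$. Condition (R) holds with $V=0$, $u^*=x_2$ and $c_0=\frac18$.

\paragraph{Step 2: the iteration is linear on an invariant family.}
Write $\tau=1-t$, and let $u=x_2+z(x_1,\tau)$, with $z$ smooth, periodic in $x_1$, and $|z|\le\frac12$. The matrices $\sigma(x,v)$ are symmetric and commute with each other, so $\langle\partial_{x_i}\sigma,DP\,\sigma\rangle=\frac12\langle\partial_{x_i}\Sigma,DP\rangle$. Hence the solution of \eqref{eq:P} is $P=(0,w(x_1,\tau))$, where
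\[
\partial_\tau w=\partial_{x_1}^2w-\tfrac12\partial_{x_1}w-z,\qquad w(\cdot,0)=0.
\]
The Hamiltonian is $H(x,t;v,P,DP)=\frac12\psi(v-x_2)^2+\frac12\psi(v-x_2)\,\partial_{x_1}w$. Its unique minimizer is $v=x_2+z^+$ with $z^+=-\frac12\partial_{x_1}w$, provided that $|z^+|\le\frac12$.

Define
\[
z_k(x_1,\tau)=\frac12\sum_{n\ge1}2^{-n}\,\mathrm{Re}\Big[\frac{(\mathrm in\tau/2)^k}{k!}\exp\big(\mathrm inx_1-(n^2+\mathrm in/2)\tau\big)\Big].
\]
Each bracket has modulus at most $\exp(n\tau/2-n^2\tau)\le1$, so $|z_k|\le\frac12$. The factors $2^{-n}$ make $z_k$ smooth. Each exponential solves the homogeneous equation for $w$, so Duhamel's formula gives $z_k^+=z_{k+1}$. By \eqref{eq:EH}, the feedbacks $u_k=x_2+z_k$ form a sequence of $0$-steps.

\paragraph{Step 3: the cost.}
Under every feedback, the first coordinate of $X$ is a Brownian motion with variance $2t$. We have $J(u_k;x,0)=\frac12\E_{x,0}\int_0^1z_k(X^1_t,1-t)^2\,\dd t$. Average over $x_1\in[0,2\pi]$ and use Parseval's identity:
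\[
\Err(u_k)\ge\frac1{16}\sum_{n\ge1}4^{-n}\int_0^1\frac{(n\tau/2)^{2k}}{(k!)^2}\exp(-2n^2\tau)\,\dd\tau.
\]
Keep only $\tau\in[\frac12,1]$ and $n=\lceil\sqrt k\,\rceil$, for which $n\le k$ and $k\le n^2\le4k$. Since $k^k\ge k!$,
\[
\Err(u_k)\ge\frac1{32}\,4^{-k}\Big(\frac k{16}\Big)^k\frac{\exp(-8k)}{(k!)^2}\ge\frac{(64\exp(8))^{-k}}{32\,k!}.
\]
This proves the theorem. \qed

\section{Proof of Proposition~\ref{prop:data}}\label{app:data}

Condition (E) is immediate. The function $v\mapsto H(x,t;v,p,M)$ is strongly convex, with a modulus independent of its other arguments. Its minimizer $\Theta(x,t,p,M)$ over $U$ is therefore unique, and is Lipschitz on sets where $(p,M)$ is bounded. By Danskin's theorem, $\underline H=\min_vH$ is $C^1$, and its derivatives are those of $H$ evaluated at $v=\Theta$. They are Lipschitz on the same sets, and $\partial_M\underline H=\frac12\Sigma(x,\Theta,t)\succeq\frac\lambda2I$.

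We use the Evans--Krylov theorem for the Cauchy problem \citep[Section~6.4]{Kr87}. It states that a uniformly parabolic Bellman equation with smooth bounded data as above has a solution $V$ with finite $C^{2+\alpha,1+\alpha/2}(\R^d\times[0,T])$ norm, for some $\alpha\in(0,1)$.

A spatial difference quotient of $V$ solves a linear uniformly parabolic equation. Its coefficients and source are averages of the first derivatives of $\underline H$, so they are bounded in $C^{\alpha,\alpha/2}$ uniformly in the increment. Schauder estimates bound the difference quotients in $C^{2+\alpha,1+\alpha/2}$. Hence $\nabla V$ belongs to this space, which gives the regularity required in (R).

The feedback $u^*=\Theta(\cdot,\nabla V,\nabla^2V)$ is uniformly continuous, hence admissible, and strong convexity gives the quadratic growth of $\cA$. Finally, let $u$ be admissible. By Theorem~\ref{thm:loss}(ii), the feedback $u^+=\Theta(\cdot,P^u,DP^u)$ is uniformly continuous. It minimizes the integrand of \eqref{eq:EH} pointwise, so it is a $0$-step from $u$. \qed

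\end{document}
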